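# Optimal Definite Shifts for Inverse Iteration

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Inverse iteration for a symmetric positive definite matrix lowers the Rayleigh quotient if its shifts are *definite*, i.e., smaller than the least eigenvalue $\lambda_1$. We give a rule for such shifts which needs only a lower bound on the component of the starting vector in the lowest eigenspace. We compare it, in exact arithmetic, with all methods that access the matrix through shifted solves and products.

For every spectral measure of the starting vector and every $k$, in sufficiently large dimension, no deterministic method with guaranteed definite shifts can ensure a larger $k$th shift.

For randomized methods, let $N(t)$ bound the number of eigenvalues in $[\lambda_1,(1+t)\lambda_1]$, and put $S=\int_\epsilon^1\ln N(t)\,dt/t$. Under two growth conditions on $S$ and a polynomial bound on the count of large eigenvalues, relative accuracy $\epsilon$ with probability tending to one costs $(1+o(1))S/\pi^2$ definite solves. The rule attains this number without knowing $N$. Arbitrary shifts save exactly a factor of two.

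KEY WORDS: Symmetric eigenvalue problem; Inverse iteration; Rayleigh quotient; Shift strategy; Query complexity.

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite with eigenvalues $\lambda_1\le\dots\le\lambda_n$, and let $\lambda(x)=(x,Ax)/(x,x)$. Inverse iteration with variable shifts reads

$$(A-\sigma_kI)x_{k+1}=x_k,\qquad k=0,1,2,\dots \tag{1}$$

We leave the iterates unnormalized. See [2, 3] for the classical theory and [4] for the rational Krylov spaces spanned by the iterates.

Neymeyr [1] treats (1), for a fixed shift in $[0,\lambda_1)$, as a descent scheme for $\lambda(\cdot)$ and determines the fastest and the poorest single step. The poorest convergence factor tends to one as the spectral gap closes. To avoid this the shifts must approach $\lambda_1$, and to remain definite they must not pass this unknown number. We ask how fast they can approach it, and how much is lost by keeping them definite.

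Probabilistic bounds for extreme eigenvalues go back to Dixon [5] and to Kuczyński and Woźniakowski [6]. Computable bounds for the Lanczos method are derived in [7], and our shifts are rational analogues of those bounds. The closest algorithms are those of Garber and Hazan [8] and Garber et al. [9]. They move a definite shift toward the spectrum, spending of the order of $\ln n$ solves on each halving of the distance.

Lower bounds for methods based on products with $A$ are proved in [10] for deterministic and in [11–14] for randomized methods. These bounds do not apply once shifted systems can be solved.

## 2. Convergence estimates for definite shifts

Our aim is to determine the fastest and the poorest convergence for the whole iteration, including the choice of shifts. Theorem 2.1 identifies an exactly optimal shift sequence. Theorem 2.2 bounds its length by an integral over the spectrum. Theorem 2.3 shows that this integral governs all randomized methods, with sharp constants.

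A *method* accesses $A$ only by *solves* $(\sigma,b)\mapsto(A-\sigma I)^{-1}b$ and *products* $b\mapsto Ab$. Shifts and vectors may be arbitrary Borel functions of the earlier answers and, for a randomized method, of random numbers. If $\sigma$ is an eigenvalue, the answer is "singular". A solve with a non-real shift may have a complex right-hand side and counts as two solves; all other calls are real. This covers Rayleigh quotient iteration, block and rational Krylov methods, and contour integral methods.

Let $P(t)$ be the spectral projector of $A$ for $[\lambda_1,(1+t)\lambda_1]$. Fix $c>0$ and call $(A,x_0)$ *admissible* if $A$ is positive definite and $\|P(0)x_0\|>c$. For a sequence $\tau$ of definite shifts put

$$\omega_k^\tau(t)=\prod_{j<k}(t-\tau_j),\qquad \mathcal R_k^\tau=\{\psi/\omega_k^\tau:\ \psi\text{ a real polynomial},\ \deg\psi\le k\},$$

$$K_k^\tau(t)=\max_{0\ne r\in\mathcal R_k^\tau}\frac{r(t)^2}{\|r(A)x_0\|^2},\qquad \theta_k^\tau=\min_{0\ne r\in\mathcal R_k^\tau}\lambda(r(A)x_0).$$

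A product is recorded as $\tau_j=-\infty$, and its factor in $\omega_k^\tau$ is omitted. We drop the superscript for the sequence $\sigma$. Thus $\theta_k$ is the least Ritz value on $\operatorname{span}\{x_0,\dots,x_k\}$, whose computation takes the one product $Ax_0$. With the Gram matrix $H=((x_i,x_j))_{i,j\le k}$ we have

$$K_k(t)=\sum_{i,j=0}^k\frac{(H^{-1})_{ij}}{\omega_i(t)\omega_j(t)}.$$

*Certified inverse iteration* is (1) with

$$\sigma_0=0,\qquad \sigma_k=\min\{t>\sigma_{k-1}:\ K_k(t)=c^{-2}\}. \tag{2}$$

If $x_0,\dots,x_k$ are linearly dependent, they span an invariant subspace. The iteration then *terminates*, and the Rayleigh–Ritz procedure gives $\lambda_1$ exactly. Otherwise $\sigma_{k-1}<\sigma_k<\lambda_1$, by Lemma 2.5 below.

**Theorem 2.1** (Fastest convergence). *Let $(A,x_0)$ be admissible, and suppose that (1), (2) has not terminated after $k$ solves. Put $\hat A=A\oplus\lambda_nI_{k+1}$ and $\hat x=x_0\oplus0$.*

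*Consider any deterministic method which is given $c$ and the starting vector, makes $k$ calls with shifts $\tau_0,\dots,\tau_{k-1}\in[-\infty,\infty)$, and returns a number $\tau_k$ and a vector $y\ne0$. Assume that on every admissible input its shifts are definite and $\tau_k\le\lambda_1$.*

*Then there is an orthogonal $U$ with $U\hat x=\hat x$ such that, on the input $(U\hat AU^T,\hat x)$,*

$$\tau_j\le\sigma_j\quad(0\le j\le k),\qquad \lambda(y)\ge\theta_k. \tag{3}$$

*If the method takes its right-hand sides and $y$ from the span of $x_0$ and its earlier answers, then (3) holds on $(A,x_0)$ itself.*

The enlargement and the rotation leave the spectral measure of the starting vector unchanged, and hence also $\sigma_j$ and $\theta_j$. In this sense neither end of the enclosure $\sigma_k<\lambda_1\le\theta_k$ can be improved, at any step and for any spectral measure.

From now on $0<\epsilon\le1/2$ and $L=\ln(1/\epsilon)$.

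**Theorem 2.2** (Poorest convergence). *For each $\eta>0$ there is a constant $C$, depending only on $\eta$, with the following property. Let $(A,x_0)$ be admissible, let $p\ge0$ be an integer, and put*

$$m(t)=\|P(t)x_0\|^2/c^2,\qquad M=\|(A/\lambda_1)^{-p}x_0\|^2/c^2 .$$

*Unless it has terminated, the iteration (1), (2) satisfies $(1-\epsilon)\lambda_1\le\sigma_k<\lambda_1\le\lambda(x_k)\le(1+\epsilon)\lambda_1$ for all*

$$k\ge\frac{1+\eta}{\pi^2}\int_\epsilon^1\ln m(t)\,\frac{dt}t+C(L+\ln M)+p. \tag{4}$$

For the third theorem fix an integer $p\ge1$. Let $N\ge1$ be nondecreasing on $[\epsilon,1]$ with $2\le N(1)\le n$, and put $N(t)=N(1)t^p$ for $t>1$. Let $\mathcal A$ be the class of positive definite $n\times n$ matrices with $\operatorname{rank}P(t)\le N(t)$ for all $t\ge\epsilon$. Limits refer to any sequence of triples $(n,\epsilon,N)$ for which

$$S:=\int_\epsilon^1\ln N(t)\,\frac{dt}t\qquad\text{satisfies}\qquad \frac S{\ln N(1)}\to\infty,\quad \frac S{L\ln L}\to\infty. \tag{5}$$

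Since $S\le L\ln N(1)$, this implies $L\to\infty$. A method *succeeds* if it returns a number within $\epsilon\lambda_1$ of $\lambda_1$.

**Theorem 2.3** (Complexity). *Assume (5).*

*(a) Let $x_0$ be standard Gaussian and $c=1/L$. With probability $1-o(1)$, uniformly on $\mathcal A$, certified inverse iteration uses only definite shifts and succeeds within $(1+o(1))S/\pi^2$ solves.*

*(b) There is a randomized method with real shifts which, given $N$, succeeds within $(1+o(1))S/(2\pi^2)$ solves, with probability $1-o(1)$ uniformly on $\mathcal A$.*

*(c) Let a randomized method, which may know $N$, use at most $q$ solves and at most a fixed power of $S$ products. Then*

$$\inf_{A\in\mathcal A}\Pr(\text{success, and all shifts definite})\le\frac{\pi^2q}S+o(1),$$

$$\inf_{A\in\mathcal A}\Pr(\text{success})\le\frac{2\pi^2q}S+o(1).$$

**Remark 2.4.** *The choice $N(t)=(t/\epsilon)^{D/2}$ models Weyl's law in $D$ space dimensions with a relative gap of order $\epsilon$. For fixed $D$ and $\epsilon\to0$, condition (5) holds, and the optimal number of definite solves is*

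$$(1+o(1))\,\frac D{4\pi^2}\ln^2\frac1\epsilon ,$$

*however large $n$ is. The choice $N=n$ on $[\epsilon,1]$ imposes no restriction on the spectrum. It gives $(1+o(1))\pi^{-2}\ln n\,\ln(1/\epsilon)$, provided that $L\to\infty$ and $\ln L=o(\ln n)$.*

The proofs of Theorems 2.1 and 2.2 rest on a comparison principle.

**Lemma 2.5.** *Let $(A,x_0)$ be admissible, and let $k\ge1$ precede termination. Then $K_k$ decreases strictly on $(\sigma_{k-1},\lambda_1]$, and $\sigma_{k-1}<\sigma_k<\lambda_1$. If $\tau_j\le\sigma_j$ for $j<k$, then $K_k^\tau\le K_k$ on $(\sigma_{k-1},\lambda_1]$ and $\theta_k^\tau\ge\theta_k$.*

*Proof.* By induction, $\sigma_0<\dots<\sigma_{k-1}<\lambda_1$. Let $\psi_0,\dots,\psi_k$ be the orthonormal polynomials of the spectral measure of $x_k$. Then $K_k=\omega_k^{-2}\sum_j\psi_j^2$. The zeros of the $\psi_j$ lie in $[\lambda_1,\lambda_n]$, so $K_k$ decreases strictly from $+\infty$ on $(\sigma_{k-1},\lambda_1]$. Since $\|r(A)x_0\|\ge|r(\lambda_1)|\,\|P(0)x_0\|$, we have $K_k(\lambda_1)<c^{-2}$. This proves the first assertion.

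The function $f=\omega_k^\tau/\omega_k$ is positive and nonincreasing on $(\sigma_{k-1},\infty)$, and $r\mapsto fr$ maps $\mathcal R_k^\tau$ onto $\mathcal R_k$. For $\sigma_{k-1}<t\le\lambda_1$ and $z\ne0$ we have $\|f(A)z\|\le f(t)\|z\|$. Chebyshev's sum inequality gives $\lambda(f(A)z)\le\lambda(z)$. Apply both facts to $z=r(A)x_0$. □

*Proof of Theorem 2.1.* We construct $U$ while the method runs, in the manner of [10]. Put $V_j=\{r(\hat A)\hat x:r\in\mathcal R_j^\tau\}$. Before call $j$, the isometry $U$ is defined on the sum of $V_j$ and a subspace of the appended block. Initially $U\hat x=\hat x$.

If the right-hand side has a component orthogonal to the current range of $U$, we map an unused unit vector of the appended block to its direction. We then extend $U$ isometrically to $V_{j+1}$, which determines the answer. The shift is definite because the preceding answers agree with an admissible input. The output $y$ is treated like a right-hand side, and finally $U$ is completed to an orthogonal matrix. By construction $\lambda(y)\ge\theta_k^\tau$. In view of Lemma 2.5 it remains to show $\tau_j\le\sigma_j$.

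Assume this for all indices below $j$, and take $t\in(\sigma_j,\lambda_1)$. Then $K_j^\tau(t)<c^{-2}$, by Lemma 2.5 or, for $j=0$, because $\|x_0\|>c$.

Let $V^-$ be the hyperplane in $V_j$ given by $\deg\psi\le j-1$. Then $\hat AV^-\subset V_j$. The first $j$ answers use only the action of $\hat A$ on $V^-$ and on the appended block. Let $B$ be the compression of $\hat A$ to $V_j$, and let $e\in V_j$ be a unit normal of $V^-$. Consider the Gauss–Radau modification (cf. [15])

$$A'=B-\frac{ee^T}{(e,(B-tI)^{-1}e)}\ \text{ on }V_j,\qquad A'=\lambda_nI\ \text{ on }V_j^\perp .$$

Since $B-tI$ is positive definite, the least eigenvalue of $A'$ is $t>0$, with eigenvector $z=(B-tI)^{-1}e$. This vector is orthogonal to

$$(\hat A-tI)V^-=\{r(\hat A)\hat x:\ r\in\mathcal R_j^\tau,\ r(t)=0\}.$$

It is therefore a multiple of the vector representing the functional $r\mapsto r(t)$, whose squared norm is $K_j^\tau(t)$. Taking $r=1$ gives $(\hat x,z)^2/\|z\|^2=1/K_j^\tau(t)>c^2$.

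Hence $(UA'U^T,\hat x)$ is admissible. It produces the same first $j$ answers, since $A'=\hat A$ on $V^-$ and on the appended block, and all earlier shifts are less than $t$. Consequently $\tau_j\le t$. Let $t\downarrow\sigma_j$.

For the last assertion of the theorem, the same argument applies with $U=I$ and no appended block. □

The convergence rates are governed by the function

$$g(s)=\ln\coth\frac{|s|}4=2\sum_{j\text{ odd}}\frac{e^{-j|s|/2}}j,\qquad \int_0^\infty g(s)\,ds=\frac{\pi^2}2. \tag{6}$$

Given $0<\eta\le1$, choose $h_0\in(0,\eta]$ and $T$ with $\int_{h_0}^Tg\ge\pi^2/(2+2\eta)$. As $g$ decreases on $(0,\infty)$,

$$\sum_{1\le j\le T/h}g(jh)\ge\frac{\pi^2}{2(1+\eta)h}\qquad(0<h\le h_0). \tag{7}$$

We use the classical Chebyshev–Markov rational functions, see [16].

**Lemma 2.6.** *Let $\tau_j=a-e^{-s_j}$ for $1\le j\le k$. There is a real function $r=\psi/\prod_j(t-\tau_j)$ with $\deg\psi\le k$ such that $|r|\le1$ on $[a,\infty)$ and $|r(a-e^{-s})|=\cosh\sum_jg(s-s_j)$.*

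*Proof.* Put $t=a-w^2$, $w_j=e^{-s_j/2}$ and $\beta(w)=\prod_j(w_j+w)/(w_j-w)$. Then $r=(\beta(w)+\beta(-w))/2$ is even in $w$ and has the stated form. Moreover, $\beta(-w)=1/\beta(w)$, $|\beta|=1$ on the imaginary axis, and $\ln|\beta(e^{-s/2})|=\sum_jg(s-s_j)$. □

*Proof of Theorem 2.2.* We may assume $\lambda_1=1$ and $\eta\le1$. We construct nondecreasing shifts $\tau_k=1-e^{-s_k}$ with $\tau_0=0$ such that, for each $k\ge1$,

$$\tau_k=\tau_{k-1}\qquad\text{or}\qquad K_k^\tau(\tau_k)\ge c^{-2}. \tag{8}$$

Lemma 2.5 then gives $\tau_k\le\sigma_k$ by induction. The numbers $M_k=\|\omega_k^\tau(1)\,\omega_k^\tau(A)^{-1}x_0\|^2/c^2$ do not increase. We start with $p$ zero shifts, so that $M_p=M$.

Fix $\Lambda\ge\ln4$. The further shifts form blocks $b=0,\dots,B-1$, where $B=\lceil(L+\ln4)/\Lambda\rceil$. Put

$$\mu_{-1}=M,\qquad\mu_b=\min\{M,2m(e^{-b\Lambda})\},\qquad h=\frac{\pi^2}{(1+\eta)(\ln\mu_b+C_0)}.$$

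Here $C_0=C_0(\eta)\ge\ln4$ is so large that $h\le h_0$. Block $b$ starts with $s=b\Lambda$ and $M_k\le\mu_{b-1}$.

First repeat the current shift $\lceil\ln\mu_{b-1}\rceil$ times. Each repetition divides the contribution of the eigenvalues above $1+e^{-b\Lambda}$ to $M_k$ by at least four. We reach an index $i$ with $M_i\le m(e^{-b\Lambda})+1$, and hence $M_i\le\mu_b$.

Next repeat the shift $\lfloor T/h\rfloor$ more times. Then raise $s$ to $(b+1)\Lambda$ in $\lceil\Lambda/h\rceil$ steps of length at most $h$. At each of these steps $s_k-s_{k-j}\le jh$ for $1\le j\le T/h$, so (7) gives

$$\sum_{i\le j<k}g(s_k-s_j)\ge\tfrac12(\ln\mu_b+C_0).$$

Multiply $\omega_i^\tau(1)/\omega_i^\tau$ by the function of Lemma 2.6 for $a=1$ and the poles $\tau_i,\dots,\tau_{k-1}$. The product $r\in\mathcal R_k^\tau$ satisfies $\|r(A)x_0\|^2\le c^2\mu_b$ and $r(\tau_k)^2\ge\mu_b$. This proves (8).

Block $b$ contains at most $\ln\mu_{b-1}+(\Lambda+T)/h+2$ shifts. Monotonicity of $m$ gives

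$$\sum_{b=0}^{B-1}\ln\mu_b\le2\ln M+B\ln2+\frac1\Lambda\int_\epsilon^1\ln m(t)\,\frac{dt}t .$$

In the total count the integral thus has the coefficient $(1+\eta)(1+T/\Lambda)/\pi^2+1/\Lambda$. This is at most $(1+2\eta)/\pi^2$ for large $\Lambda=\Lambda(\eta)$. The other terms are $p+O_\eta(L+\ln M)$.

After the last block $d:=1-\sigma_k\le\epsilon/4$ and $\|x_k\|^2\le M\|P(0)x_k\|^2$. Therefore, for $j\ge1$,

$$\lambda(x_{k+j})-1\le\frac\epsilon2+M\sup_{u\ge\epsilon/2}u\Big(\frac d{d+u}\Big)^{2j}\le\frac\epsilon2+Md\,3^{1-2j}.$$

This is at most $\epsilon$ for $j\ge1+\ln M$. Replacing $\eta$ by $\eta/2$ proves (4). □

*Proof of Theorem 2.3(a).* Let $\xi_i$ be the coordinates of $x_0$ in the ordered eigenbasis. With probability at least $1-2/L$ we have $|\xi_1|>1/L$ and $\sum_{i\le j}\xi_i^2\le Lj$ for all $j$. The second statement is the maximal inequality for averages of independent, identically distributed variables. On this event the input is admissible, and

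$$m(t)\le L^3N(t),\qquad M\le L^3\sum_i(\lambda_1/\lambda_i)^{2p}\le(1+2^{p+1})L^3N(1). \tag{9}$$

For $M$ we have used summation by parts and a dyadic splitting of the spectrum. Insert (9) in (4), use (5), and let $\eta$ tend to zero sufficiently slowly. □

*Proof of Theorem 2.3(b).* We work on the event just described, and the method is cut off if it exceeds its budget. Theorem 2.2 with accuracy $1/2$ encloses $\lambda_1$ within a factor of two in $o(S)$ solves. After scaling, $\lambda_1\in[1,2]$.

Choose $\Lambda$ such that $R=2e^\Lambda$ is a large integer. Stage $b$, for $0\le b<L/\Lambda$, starts with an enclosure $\lambda_1\in[\alpha,\alpha+D]\subset[1,2]$, where $D=e^{-b\Lambda}$. Put $\mu_b=2L^3N(D)$, and let $\mu_{-1}$ be the bound on $M$ in (9).

First continue (1) for $2\lceil\ln\mu_{b-1}\rceil$ steps with the shift $\alpha-D$. Relative to $\lambda_1$, each step multiplies the squared components above $(1+D)\lambda_1$ by at most $4/9$. By induction, a normalized copy $x$ of the last iterate satisfies $\|P(0)x\|^2\ge1/\mu_b$.

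Let $r_a$ be the function of Lemma 2.6 with the poles $a-De^{-jh_0}$, where $j\in\mathbb Z$ and $-T\le jh_0\le\ln R+T$. These imitate Zolotarev's poles, see [17]. Their number is $\ell\le(\ln R+2T)/h_0+1$, and $r_a(A)x$ costs $\ell$ solves by partial fractions. Applying (7) on both sides of a given point shows that

$$|r_a|\ge e^\Gamma\ \text{ on }[a-D,a-D/R],\qquad\Gamma=\frac{\pi^2}{(1+\eta)h_0}-\ln2 .$$

Start with $a=\alpha+D$ and repeat the following trial.

- If a solve is singular or $\|r_a(A)x\|>\|x\|$, then $\lambda_1<a$. Keep $x$ and lower $a$ by $D/R$.
- Otherwise accept $r_a(A)x$ as the new $x$.

The first case occurs at most $R$ times. Stop after $\lfloor\ln\mu_b/(2\Gamma)\rfloor+1$ acceptances. Clearly $\lambda_1\le a+D/R$. If $\lambda_1\le a-D/R$, every acceptance would have multiplied $\|P(0)x\|$ by at least $e^\Gamma$, contradicting $\|x\|\le1$. So $\lambda_1$ is now enclosed in an interval of length $2D/R=e^{-\Lambda}D$.

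By (5), $\sum_b\ln\mu_b\le S/\Lambda+o(S)$. The total number of solves is therefore at most $(2+\ell/(2\Gamma))S/\Lambda+o(S)$. The coefficient of $S$ tends to $1/(2\pi^2)$ as first $\Lambda\to\infty$ and then $\eta\to0$. □

The two proofs explain the factor two. A definite method can only use poles to the left of a possible position of $\lambda_1$, which gives half of the integral of $g$. An unrestricted method can use both sides.

## 3. Lower bounds for randomized methods

We now prove Theorem 2.3(c). One eigenvalue is placed at a random distance below a spectrum with random multiplicities. We show that its effect on all answers can be imitated by a small change of the remaining data, unless many shifts lie on the scale of that distance.

Rotationally invariant test matrices, duality and Gaussian approximation of Wishart matrices are used for products in [12]; see also [13]. Here the poles are adaptive and the multiplicities vary with the scale. Moreover, to obtain sharp constants, each solve must be charged to one vector only.

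**The test matrices.** We may assume $q\le S$. Let $Q\ge S$ be an integer with $Q=S^{O(1)}$ which bounds the total count of solves and products. All estimates below are meant for sufficiently late members of the sequence (5). In particular, $L\le Q$, $\ln N(1)\le Q$ and $L\ln S=o(S)$.

Put $\varphi(s)=\ln N(e^{-s})$ and $\Phi=(S\ln S/L)^{1/2}$. Then $\Phi/\ln Q\to\infty$ and $L\Phi=o(S)$. Hence there is an $L'\le L$ with

$$\varphi(L')\ge\Phi,\qquad\int_0^{L'}\varphi=(1-o(1))S.$$

Fix $\eta\in(0,1/3)$. In this section $T=2\ln(1/\eta)$ and $\zeta=e^{-\eta\Phi/2}$. Thus $\zeta$ tends to zero faster than every power of $1/Q$. Put

$$k=6Q,\qquad\kappa=\frac1{144k^3},\qquad y_j=\kappa\sqrt\epsilon\,e^{(j-1)\kappa},\qquad t_j=1+y_j^2\qquad(1\le j\le J),$$

where $J$ is the first index with $y_J\ge1/\kappa$. Then $J=Q^{O(1)}$. Let $u_j$ be the point of $[e^{-L'},1]$ nearest to $y_j^2$, and put

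$$\nu_j=\lfloor N(u_j)/(4J)\rfloor,\qquad\text{so that}\qquad\nu_j\ge N(u_j)/(8J)\ge\zeta^{-4}.$$

For $j<J$ draw $n_j$ independently and uniformly from $\{\nu_j+1,\dots,2\nu_j\}$. Define $n_J$ by $1+\sum_jn_j=n_0:=\lfloor N(1)\rfloor$. Then $n_J\ge\nu_J$. For $s\in[1,L'-T]$ let

$$\lambda_*=1-e^{-s},\qquad D=\operatorname{diag}(\lambda_*,t_1I_{n_1},\dots,t_JI_{n_J}),\qquad A=UDU^T,$$

where $U$ is an independent Haar distributed orthogonal matrix.

For $t<e^{-s}$ we have $\operatorname{rank}P(t)=1$. For $e^{-s}\le t\le1$ only indices $j<J$ with $u_j\le t$ contribute, so $\operatorname{rank}P(t)\le1+N(t)/2\le N(t)$. It follows that $A\oplus(n+1)I_{n-n_0}\in\mathcal A$. The second block is known, so it suffices to consider methods applied to $A$.

**Reduction to inner products.** Let $G\in\mathbb R^{n_0\times Q}$ be an independent standard Gaussian matrix. For a rational function $r=(r^1,\dots,r^Q)^T$ with values in $\mathbb R^Q$ put $[r]=\sum_ir^i(D)Ge_i$. Let $\gamma^T$ be the first row of $G$. Let $W_j=G_j^TG_j$, where $G_j$ consists of the rows belonging to $t_j$. With $F=(r\tilde r^T+\tilde rr^T)/2$ we obtain

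$$([r],[\tilde r])=\sum_j\operatorname{tr}(F(t_j)W_j)+\gamma^TF(\lambda_*)\gamma. \tag{10}$$

A run of the method can be simulated from such numbers by revealing $U$ gradually. Maintain orthonormal vectors $v_i$ and functions $r_i$ with $U[r_i]=v_i$. Given these relations, $U$ is Haar distributed between the two orthogonal complements. Each call is handled in two steps.

1. If the right-hand side $b$ has a new direction, the preimage of that direction is uniform on the unit sphere orthogonal to the $[r_i]$. Generate it by orthonormalizing an unused column $[e_l]$ of $G$. Now $b=U[r]$ with a known function $r$.
2. The answer is $U[r/(t-\sigma)]$ or $U[tr]$. Orthogonalize the new function against the $r_i$. If the remainder has nonzero norm, normalize it and draw its image uniformly from the unit sphere orthogonal to the $v_i$.

Real and imaginary parts are treated separately, so $Q$ columns suffice. A shift equal to some $t_j$ is answered by "singular" and creates no function. A shift equal to $\lambda_*$ will be excluded by the stopping rule below.

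The simulation reproduces the distribution of the run, and it learns about $s$, the $n_j$ and $G$ only through (10). We define it for arbitrary replies to its questions by letting it halt if an operation is impossible or a budget would be exceeded. *Experiment 1* uses the replies (10). *Experiment 0* omits their last term and is therefore independent of $s$.

For given $s$ put $X=N(e^{-s-T})\ge e^\Phi$ and

$$\ln Z=\sum_\sigma g\big(s+\ln|1-\sigma|\big). \tag{11}$$

The sum extends over the shifts outside $[1,\infty)$ used so far, non-real ones being counted twice. The *stopped run* ends just before a solve that would make $Z^2>X^{1-3\eta}$. Since $g(0)=\infty$, it never solves with $\sigma=\lambda_*$.

We shall show that the stopped run cannot distinguish the two experiments. Substitute $t=1-w^2$, so that $t_j$ corresponds to $\pm iy_j$ and $\lambda_*$ to $w_*=e^{-s/2}$. Put $\chi_j=X$ if $y_j\ge\eta w_*$ and $\chi_j=1$ otherwise. Then $\chi_j\le N(u_j)\le8J\nu_j$.

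**Lemma 3.1.** *Let $\alpha\in\{1/2,1\}$, and let $f$ be a rational function of degree at most $k$ without poles in $\operatorname{Re}w>0$. If $|f(\pm iy_j)|\le\chi_j^{-\alpha}$ for all $j$, then $|f(w_*)|\le eX^{-\alpha(1-\eta)}$.*

*Proof.* Assume $f\ne0$. Equip the imaginary axis with the probability measure $w_*\,dy/(\pi(w_*^2+y^2))$, and denote means by a bar. The Möbius map onto the unit disc with $w_*\mapsto0$ turns this measure into normalized arc length.

Since $\sqrt\epsilon\le w_*\le1$ and the density is at most $1/(2\pi|y|)$, every arc containing none of the points $\pm iy_j$ has measure at most $\kappa$. The arc $\Omega=\{|y|\ge\eta w_*\}$ has measure at least $1-\eta$.

Put $v=\ln|f|+\alpha\ln X\cdot1_\Omega$. On the circle, $\ln|f|$ minus its mean is a signed sum of at most $2k$ functions $\ln|1-\beta z|$ with $|\beta|\le1$. Each of these has squared $L^2$ norm at most $\pi^2/12<1$. Hence $\|v-\bar v\|_2\le2k+\ln X\le3k$.

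A superlevel set of $|f|$ is the positivity set of a trigonometric polynomial of degree at most $k$, and so consists of at most $k$ arcs. Therefore $E=\{v>0\}$ is a union of at most $2(k+1)$ arcs. None of them contains a point $\pm iy_j$, so $|E|\le4k\kappa$. It follows that

$$(1-|E|)\,\bar v\le\int_{E^c}(\bar v-v)=\int_E(v-\bar v)\le3k\sqrt{4k\kappa}=\tfrac12 .$$

Thus $\bar v\le1$. Jensen's formula gives $\ln|f(w_*)|\le\overline{\ln|f|}\le1-\alpha(1-\eta)\ln X$. □

Call a tuple $\Delta=(\rho_jI+R_j)_{j\le J}$ of real symmetric $Q\times Q$ matrices *small* if

$$|\rho_j|\le\zeta\nu_j,\qquad\|R_j\|_F\le\zeta\sqrt{\nu_j},\qquad\Big|\sum_j\rho_j\Big|\le Q^2. \tag{12}$$

The multiples of $I$ will be absorbed by the random multiplicities. The much smaller remainders $R_j$ will be absorbed by the fluctuations of the $W_j$.

**Lemma 3.2.** *Consider a stopped run with arbitrary replies. Let $\mathcal V$ be the real span of the constant functions and of the functions generated. Let $\mathcal F$ be the span of all $r\tilde r^T+\tilde rr^T$ with $r,\tilde r\in\mathcal V$. If $\|\gamma\|\le Q$, then there is a small $\Delta$ with*

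$$\gamma^TF(\lambda_*)\gamma=\sum_j\operatorname{tr}(F(t_j)\Delta_j)\qquad\text{for all }F\in\mathcal F. \tag{13}$$

*Proof.* We first construct a Blaschke–Potapov product $\Theta(w)$, cf. [18], with real coefficients. It will be unitary on the imaginary axis, and $\Theta r$ will have no pole in $\operatorname{Re}w>0$ for any $r\in\mathcal V$.

Start with $\Theta=I$. Products and shifts in $[1,\infty)$ require no change. Any other shift is $\sigma=1-z^2$ with $\operatorname{Re}z>0$. The only possible pole of $\Theta r/(t-\sigma)$ in the right half-plane is then a simple one at $z$. Suppose that its residue $v$ is nonzero. For real $z$ put $B=(z)$ and $C=v$. Otherwise put

$$B=\begin{pmatrix}\operatorname{Re}z&\operatorname{Im}z\\-\operatorname{Im}z&\operatorname{Re}z\end{pmatrix},\qquad C=(\operatorname{Re}v,\operatorname{Im}v).$$

In both cases $C$ maps an eigenvector of $B$ for $z$ to $v$. The matrix $H=\int_0^\infty e^{-B^Tx}C^TCe^{-Bx}dx$ is positive definite and satisfies $B^TH+HB=C^TC$. This identity shows that

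$$E(w)=I-CH^{-1}(wI+B^T)^{-1}C^T$$

is unitary on the imaginary axis and that

$$E(w)C=CH^{-1}(wI+B^T)^{-1}H(wI-B),\qquad\det E(w)=\frac{\det(wI-B)}{\det(wI+B)}.$$

Hence $E(z)v=0$ and $E(\bar z)\bar v=0$. Replacing $\Theta$ by $E\Theta$ removes the new poles.

Let $\xi_1\ge\xi_2\ge\dots$ be the singular values of $\Theta(w_*)^{-1}$ for the final $\Theta$. They are at least one by the maximum principle. Since

$$\Big|\frac{w_*+z}{w_*-z}\Big|\le\frac{w_*+|z|}{|w_*-|z||}=e^{g(s+\ln|1-\sigma|)},$$

their product is at most $Z$. In particular $\xi_1\xi_2\le Z$. Let $u$ be a real unit left singular vector for $\xi_1$, and put $\rho=(u,\gamma)^2\le Q^2$. We split

$$\gamma^TF(\lambda_*)\gamma=\rho\operatorname{tr}F(\lambda_*)+\operatorname{tr}\big((\gamma\gamma^T-\rho I)F(\lambda_*)\big). \tag{14}$$

Over a common denominator in $w$, the matrix $F$ has degree at most $4Q$, while $\Theta$ and $\det\Theta$ have degree at most $Q$. Both $(\det\Theta)^2\operatorname{tr}F$ and $a^T\Theta F\Theta^Ta$, for $a\in\mathbb R^Q$, thus have degree at most $k$. They have no poles in the right half-plane; for the former, use $(\det\Theta)r=\operatorname{adj}(\Theta)\Theta r$.

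For the first term of (14), Lemma 3.1 with $\alpha=1$ and the bound $Z^2\le X^{1-3\eta}$ give

$$|\rho\operatorname{tr}F(\lambda_*)|\le eQ^2X^{-2\eta}\max_j\chi_j|\operatorname{tr}F(t_j)|.$$

By the Hahn–Banach theorem this term equals $\sum_j\rho_j\operatorname{tr}F(t_j)$ with $|\rho_j|\le eQ^2X^{-2\eta}\chi_j$. The choice $F=I$ shows $\sum_j\rho_j=\rho$.

For the second term put $Y=\Theta(w_*)F(\lambda_*)\Theta(w_*)^T$. Lemma 3.1 with $\alpha=1/2$ gives

$$\|Y\|_2\le eX^{-(1-\eta)/2}\max_j\sqrt{\chi_j}\,\|F(t_j)\|_2 .$$

Split off the leading singular term in both outer factors of $F(\lambda_*)=\Theta(w_*)^{-1}Y\Theta(w_*)^{-T}$. This writes $F(\lambda_*)$ as a multiple of $uu^T$ plus a matrix of norm at most $3\xi_1\xi_2\|Y\|_2\le3Z\|Y\|_2$. The multiple of $uu^T$ contributes nothing, by the choice of $\rho$.

The nuclear norm of $\gamma\gamma^T-\rho I$ is at most $2Q^3$. The second term of (14) is therefore bounded in modulus by

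$$6eQ^3X^{-\eta}\max_j\sqrt{\chi_j}\,\|F(t_j)\|_2.$$

Again by the Hahn–Banach theorem, it equals $\sum_j\operatorname{tr}(F(t_j)R_j)$ with symmetric $R_j$ and $\|R_j\|_F\le6eQ^3X^{-\eta}\sqrt{\chi_j}$.

Finally, $X^{-\eta}\le\zeta^2$ and $\chi_j\le8J\nu_j$ imply (12). □

**Lemma 3.3.** *Let $f$ be the Lebesgue density of $W=(W_1,\dots,W_J)$. There is a function $0\le\tilde f\le f$ with integral $1-o(1)$ such that $f(W-\Delta)\ge(1-o(1))\tilde f(W)$, uniformly in $W$ and in all small $\Delta$.*

*Proof.* Given the multiplicities, the $W_j$ are independent and have the Wishart densities $f_{n_j}$, where

$$f_l(V)=\frac{(\det V)^{(l-Q-1)/2}e^{-\operatorname{tr}V/2}}{2^{lQ/2}\,\Gamma_Q(l/2)}$$

and $\Gamma_Q$ is the multivariate gamma function. Let $l\ge\zeta^{-4}/2$ and $\|E\|_F^2\le4l\zeta^{-1/2}$. Stirling's formula and the second order expansion of $\ln\det(I+E/l)$ give

$$\ln f_l(lI+E)=c_Q-\frac{Q(Q+1)}4\ln l-\frac{\|E\|_F^2}{4l}+O(Q^3\zeta^{1/2}), \tag{15}$$

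where $c_Q$ depends only on $Q$. Indeed, the omitted terms are of order

$$Q^3/l+Q^{3/2}\|E\|_F/l+Q\|E\|_F^2/l^2+\|E\|_F^3/l^2.$$

The density $f$ is the uniform mixture of the products $\prod_jf_{n_j}(W_j)$. Obtain $\tilde f$ by keeping a term only if both of the following hold:

- every $n_j$ with $j<J$ has distance at least $2\zeta\nu_j$ from both ends of its range;
- every $E_j=W_j-n_jI$ satisfies $\|E_j\|_F^2\le n_j\zeta^{-1/2}$.

The conditional expectation of $\|E_j\|_F^2$ is $n_jQ(Q+1)$. By Markov's inequality, the discarded mass is $O(JQ^2\zeta^{1/2})=o(1)$.

For a small $\Delta$ put $l_j=\lfloor\rho_j\rfloor$ for $j<J$ and $l_J=-\sum_{j<J}l_j$. Then $|\rho_j-l_j|\le J+Q^2$ and $|l_j|\le2\zeta\nu_j$. The map $(n_j)\mapsto(n_j-l_j)$ sends the retained multiplicities injectively to possible ones. Furthermore,

$$W_j-\Delta_j=(n_j-l_j)I+E_j',\qquad\|E_j'-E_j\|_F\le2\zeta\sqrt{n_j}.$$

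By (15), for each retained term, $\ln f_{n_j-l_j}(W_j-\Delta_j)-\ln f_{n_j}(W_j)=O(Q^3\zeta^{1/2})$. The sum of these errors over $j$ is $o(1)$. Summation over the retained terms proves the lemma. □

The perturbation in Lemma 3.2 depends on the replies. The next lemma shows that this dependence does no harm.

**Lemma 3.4.** *The distributions of the stopped run in Experiments 0 and 1 have total variation distance $o(1)$, uniformly in $s$.*

*Proof.* Condition on $\gamma$ and on the random numbers used by the method and in step 2 of the simulation. These are independent of $W$. We may assume $\|\gamma\|\le Q$, which fails with probability at most $1/Q$.

Regard $W$ as a point of a Euclidean space of dimension $d=JQ(Q+1)/2$. The $i$th reply is $\langle a_i,W\rangle$ in Experiment 0 and $\langle a_i,W\rangle+\beta_i$ in Experiment 1. Here $a_i$ and $\beta_i$ depend only on the earlier replies. By Lemma 3.2, every complete sequence of replies has a small $\Delta$ with $\beta_i=\langle a_i,\Delta\rangle$ for all $i$. Choosing the tuple $(\rho_j,R_j)_j$ of least norm makes $\Delta$ a Borel function of the replies.

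A linear relation among the $a_i$ also holds among the $\beta_i$. We may therefore omit dependent questions and orthonormalize the others, in the same way in both experiments. At the end of the run append questions which complete the $a_i$ to an orthonormal basis, with $\beta_i=\langle a_i,\Delta\rangle$.

The replies now form a vector $\alpha\in\mathbb R^d$. In the two experiments it determines $W$ by

$$\Psi_0(\alpha)=\sum_i\alpha_ia_i\qquad\text{and}\qquad\Psi_1(\alpha)=\sum_i(\alpha_i-\beta_i)a_i=\Psi_0(\alpha)-\Delta(\alpha).$$

Both maps are bijections that preserve Lebesgue measure. This follows by induction on $d$ from Fubini's theorem: $a_1$ and $\beta_1$ are constant, and for fixed $\alpha_1$ we have a map of the same kind onto a hyperplane normal to $a_1$.

So $\alpha$ has the densities $f\circ\Psi_0$ and $f\circ\Psi_1$. By Lemma 3.3 both dominate $(1-o(1))\tilde f\circ\Psi_0$, whose integral is $1-o(1)$. □

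*Proof of Theorem 2.3(c).* Draw $s\in[1,L'-T]$ with density $\varphi(s+T)/S'$. Since $\varphi\le\ln N(1)=o(S)$, the normalizing constant is $S'=(1-o(1))S$.

If the method succeeds, then either its stopped run returns a number within $\epsilon$ of $\lambda_*$, or the stopping rule is triggered. Up to an error $o(1)$, Lemma 3.4 allows us to estimate both events in Experiment 0. There the stopped run is an initial part of a full run which is independent of $s$. Fix that full run.

The values $s\le L$ for which its output is within $\epsilon$ of $1-e^{-s}$ form an interval of length at most $\ln3$. This interval has probability at most $\ln3\cdot\ln N(1)/S'=o(1)$.

Let $Z(s)$ be given by (11) for all shifts of the full run. The rule can only be triggered if $2\ln Z(s)>(1-3\eta)\varphi(s+T)$. By (6), the probability of such an $s$ is at most

$$\frac2{(1-3\eta)S'}\int_{-\infty}^\infty\ln Z(s)\,ds\le\frac{2\pi^2q}{(1-3\eta)S'}. \tag{16}$$

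If the method succeeds with definite shifts only and the rule is triggered, then it is triggered by real shifts $\sigma<\lambda_*$ alone. This is again an event of the stopped run, which determines the pending shift. The condition $\sigma<\lambda_*$ means $s+\ln(1-\sigma)>0$. Each term of (11) is then integrated over a half-line only, and the bound (16) is halved.

These estimates hold on average over a distribution on $\mathcal A$, so they bound the infima in the theorem. Since $q\le S$ and $\eta$ is arbitrary, the proof is complete. □

**Remark 3.5.** *The test matrices have a simple least eigenvalue and a relative gap of at least $\epsilon$. The lower bounds therefore persist under this gap assumption, in spite of the local cubic convergence of Rayleigh quotient iteration.*

**Remark 3.6.** *All results count exact solves. We make no claim about rounding errors in (2) or about the cost of an inner iteration, which may grow as the shift approaches $\lambda_1$. Theorem 2.3 is asymptotic and concerns a class defined by eigenvalue counts alone. It does not restrict algorithms that read the entries of $A$; a factorization of $A-\sigma I$, for instance, reveals the inertia and permits bisection.*

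## REFERENCES

1. K. Neymeyr. A note on inverse iteration. *Numerical Linear Algebra with Applications*, 12:1–8, 2005.
2. I. Ipsen. Computing an eigenvector with inverse iteration. *SIAM Review*, 39:254–291, 1997.
3. B.N. Parlett. *The symmetric eigenvalue problem.* Prentice Hall, Englewood Cliffs, 1980.
4. A. Ruhe. Rational Krylov sequence methods for eigenvalue computation. *Linear Algebra and its Applications*, 58:391–405, 1984.
5. J.D. Dixon. Estimating extremal eigenvalues and condition numbers of matrices. *SIAM Journal on Numerical Analysis*, 20:812–814, 1983.
6. J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM Journal on Matrix Analysis and Applications*, 13:1094–1122, 1992.
7. J.L.M. van Dorsselaer, M.E. Hochstenbach, and H.A. van der Vorst. Computing probabilistic bounds for extreme eigenvalues of symmetric matrices with the Lanczos method. *SIAM Journal on Matrix Analysis and Applications*, 22:837–852, 2001.
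8. D. Garber and E. Hazan. Fast and simple PCA via convex optimization. arXiv:1509.05647, 2015.
9. D. Garber, E. Hazan, C. Jin, S.M. Kakade, C. Musco, P. Netrapalli, and A. Sidford. Faster eigenvector computation via shift-and-invert preconditioning. arXiv:1605.08754, 2016.
10. A.S. Nemirovsky. Information-based complexity of linear operator equations. *Journal of Complexity*, 8:153–175, 1992.
11. M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. arXiv:1804.01221, 2018.
12. S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.
13. A. Bakshi and S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. arXiv:2304.03191, 2023.
14. M. Dereziński, E.N. Epperly, and R.A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
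15. G.H. Golub and G. Meurant. *Matrices, moments and quadrature with applications.* Princeton University Press, Princeton, 2010.
16. P. Borwein and T. Erdélyi. *Polynomials and polynomial inequalities.* Springer, New York, 1995.
17. B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM Journal on Matrix Analysis and Applications*, 38:1227–1248, 2017.
18. V.P. Potapov. The multiplicative structure of $J$-contractive matrix functions. *American Mathematical Society Translations (2)*, 15:131–243, 1960.
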